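\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Noiseless Privacy under Composition for Population Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many exact histograms of an evolving population can be published before they disclose whether one individual was counted. The randomness of the data is known to hide an individual in a single exact count. However, this \emph{noiseless privacy} has lacked a composition theorem for records that influence one another, remember their past, and respond to earlier releases. We settle the question for populations in which every status keeps conditional probability at least $p$ at every step. Following Yang-Zhao and Ng, we take the secret to be participation rather than status, which lets us condition on the correlated dynamics. With samples of size $N$, the number $T$ of private releases has order $N$ when individuals have bounded memory and boundedly many contacts. It has order $\log^2 N$ when they have unbounded memory and no contacts, and order $\log N$ when they have unbounded memory and boundedly many contacts. For binary statuses the middle threshold is sharp. The worst-case privacy loss is $e^{\sqrt{IT}}/\sqrt{N}$ up to lower-order factors, where $I$ is an explicit function of $p$, so privacy collapses at $T=(1+o(1))\log^2 N/(4I)$.
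\end{abstract}

\section{Introduction}

Case counts, panel surveys and usage statistics are often published repeatedly and without added noise. Such releases cannot be differentially private. The usual defence is that an attacker does not know the other records, so their randomness hides any one person. Noiseless privacy \citep{bhaskar} makes this defence rigorous for a single count.

The main obstacle in this theory is composition. Each exact answer uses up some of the attacker's uncertainty about the other records, and on a static database two counts over nearly identical sets reveal a record. If the population evolves, new randomness keeps arriving, and one may hope that it pays for each new release. But the random event that hides someone today also shapes tomorrow's data, through contagion or through memory, and later releases may allow the attacker to subtract it.

In this paper we determine how long the protection lasts. We work with controlled population processes, in which an agent sees each histogram, acts on the population, and chooses whom to count next.

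\subsection{Related Work}

Privacy from the attacker's uncertainty was studied by \citet{duan} and \citet{bhaskar}, and placed in general frameworks by \citet{bassily}, \citet{kifer} and \citet{desfontaines}. \citet{grining} treat dependent data, for a single sum with small dependency neighbourhoods. For repeated queries, the composition rules of \citet{bhaskar} rely on a substantial supply of fresh records between queries. \citet{breutigam} recently gave composition bounds for a fixed database with independent entries, by answering different queries on disjoint random parts of it. Neither approach covers a population in which the same interacting individuals are counted again and again. We know of no earlier tight bounds in that setting.

Our starting point is \citet{yangzhao}, who study reinforcement learning on population processes with Laplace noise added to each histogram. They observe that correlation can make a person's status impossible to protect, while her \emph{participation} in the samples is independent of the dynamics. Conditioning on the population process then reduces Pufferfish privacy for participation to $T$-fold adaptive composition. We use the same secrets and the same reduction for exact releases, which they do not consider. With no added noise we cannot condition on the whole process, so the task is to find a part of it that can serve as the noise.

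Using other people's randomness as binomial noise \citep{dkmmn} is also the idea behind the privacy blanket in the shuffle model \citep{balle,feldman}. Those bounds compose over rounds when users do not consult their earlier messages. If users do consult them, one can treat a whole trajectory as one locally private report, but the resulting bound is exponential in $T$ and stops at $T=O(\log N)$.

We borrow several further tools. These are the extraction of Bernoulli parts from independent sums \citep{mineka}, the union bound over transcripts from adaptive data analysis \citep{dfhprr}, and coding for noisy networks \citep{rs}. Our main attack adapts the error feedback of sigma-delta quantization \citep{gunturk} to bits that are randomly corrupted.

\subsection{Contributions}

We ask two questions.
\begin{enumerate}
\item Do exact histograms of an interacting population compose in the way that noisy histograms do?
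\item Which kinds of dependence shorten the protection, and by how much?
\end{enumerate}

The answer to the first question is yes when memory and the number of contacts are bounded. Theorem~\ref{thm:network} gives privacy loss $O(\sqrt{T\log(1/\delta)/N}+T/N)$, the rate of advanced composition. It needs no mixing or weak-dependence condition on the population as a whole.

The second question is answered by Table~\ref{tab:main}, where each entry is both a guarantee and an attack (Corollary~\ref{cor:main}). Most of the work concerns the middle row. For binary statuses, Theorems~\ref{thm:memory} and~\ref{thm:attack} show that, until privacy is lost, the worst-case loss is
\begin{equation}\label{eq:headline}
e^{\sqrt{I_2T}}\big/\sqrt N
\end{equation}
up to factors polynomial in $T$ and logarithmic in the other parameters. The constant $I_2$ is defined in (\ref{eq:I}). Behind (\ref{eq:headline}) is a tight estimate of how small the variance of a weighted sum of Santha--Vazirani bits can be.

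\begin{table}[ht]
\centering
\caption{Number of exact histograms that can be released privately from samples of size $N$.}\label{tab:main}
\begin{tabular}{lll}
\toprule
Memory & Contacts & Number of releases\\
\midrule
bounded & bounded degree & order $N$\\
unbounded & none & order $\log^2N$; $(1+o(1))\log^2N/(4I_2)$ for two statuses\\
unbounded & bounded degree $\Delta\ge3$ & order $\log N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, the set of statuses is $\X=\{0,\dots,K-1\}$ with $K\ge2$, and $0<p<1/K$ is fixed. Logarithms are natural. Constants $c,C>0$ depend only on $K$ and $p$ unless stated otherwise.

\subsection{Pufferfish Privacy}

Two laws $P,P'$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $P(\Omega)\le e^\epsilon P'(\Omega)+\delta$ for every event $\Omega$, and likewise with $P$ and $P'$ exchanged. This implies $\TV(P,P')\le\epsilon+\delta$, and it is preserved by averaging both laws over a common parameter. A Pufferfish guarantee \citep{kifer} specifies pairs of secrets and a class of data distributions. It requires indistinguishability of the output laws conditioned on the two secrets of any pair, under every distribution in the class.

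\subsection{The Binomial Mechanism}

Let $b_n$ be the mass function of $\mathrm{Bin}(n,1/2)$. We use the privacy of binomial noise in the following form, proved in Appendix~\ref{app:network}.

\begin{lemma}\label{lem:binomial}
For each integer $n\ge1$ there is a function $\ell_n$ such that $b_n(z)\le e^{\ell_n(z)}b_n(z-1)$ for all integers $z>n/4$, and such that $B\sim\mathrm{Bin}(n,1/2)$ satisfies
\[
\E e^{\lambda\ell_n(B)}\le e^{(3\lambda+5\lambda^2)/n}\quad(\lambda\ge0),\qquad \Pa(B\le n/4)\le e^{-n/8}.
\]
\end{lemma}

\subsection{Santha--Vazirani Sources}

A sequence of statuses is a \emph{Santha--Vazirani source} \citep{sv} if every status has probability at least $p$ given the past. Put $q=1-(K-1)p$, so that $q>p$. We say that an individual \emph{favours} $x$ if she takes status $x$ with probability $q$ and each other status with probability $p$. For $k\in\{2,K\}$ define
\begin{equation}\label{eq:I}
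\psi_k(u)=\log\Big(pe^u+(k-2)p+(1-(k-1)p)e^{-u}\Big),\qquad
I_k=\int_0^\infty\max\{-\psi_k(u),0\}\,\frac{du}{u}.
\end{equation}
The function $\psi_k$ is convex, has zeros at $0$ and $\log\frac{1-(k-1)p}{p}$, and satisfies $\psi_k(u)\ge-u$ for $u\ge0$. Hence $0<I_k<\infty$. For instance, $I_2\approx0.283$ when $p=1/4$.

\section{Problem Setting}

\subsection{Model}\label{sec:model}

There are $N^*>N$ individuals, one of whom is the target $i$. Individual $j$ has status $X_{t,j}\in\X$ at time $t$. The target takes part at the times in a set $S\subseteq[T]$. Let $\be_1,\dots,\be_{K-1}$ be the unit vectors of $\Z^{K-1}$, and let $\be_0=0$. Releases $Y_1,\dots,Y_T$ are produced by repeating three steps.
\begin{enumerate}
\item The agent chooses an action and a sample $L_t\subseteq[N^*]\setminus\{i\}$ with $|L_t|\ge N$, as functions of $Y_{<t}$.
\item The statuses $X_{t,j}\sim P_{t,j}(\cdot\mid X_{<t},Y_{<t})$ are drawn, independently across $j$ given the past.
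\item The curator publishes $Y_t=\sum_{j\in L_t}\be_{X_{t,j}}+\Ind(t\in S)\,\be_{X_{t,i}}$.
\end{enumerate}
The kernels $P_{t,j}$ may depend on $Y_{<t}$ in any way, which accounts for the actions. The baseline status $0$ is not reported, since an attacker who knows $|L_t|$ could otherwise read participation from the total. For $K=2$ the release is a single count.

\begin{assumption}[Non-degeneracy]\label{ass:p}
$P_{t,j}(x\mid X_{<t},Y_{<t})\ge p$ for all $t$, $j$, $x$ and all histories.
\end{assumption}

\begin{defn}[Contacts and memory]
A process satisfying Assumption~\ref{ass:p} belongs to $\Theta(\Delta,m)$ if there are undirected graphs $G_1,\dots,G_T$ on $[N^*]$, of maximum degree at most $\Delta$, such that $P_{t,j}$ depends on $X_{<t}$ only through
\[
\{X_{s,l}:\ t-m\le s<t,\ l\in\Gamma_s(j)\}.
\]
Here $\Gamma_s(j)$ consists of $j$ and her neighbours in $G_s$. The class also contains mixtures, in which the graphs, kernels and agent depend on a random parameter drawn in advance.
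\end{defn}

Our guarantees are proved for each value of the mixture parameter, so the attacker may know it. We suppress it in those proofs.

\begin{example}[Epidemic Surveillance]
Take a susceptible-infected-susceptible epidemic with an outside source of infection, on contact graphs of degree at most $\Delta$. Suppose the initial statuses are independent, and that the initial, transmission and recovery probabilities are constants in $(0,1)$. The agent reads the daily case count and quarantines people by disabling edges. This process lies in $\Theta(\Delta,1)$ for some $p>0$, however strong the contagion is.
\end{example}

\begin{example}[Shuffled Telemetry]\label{ex:shuffle}
In each round every user applies $K$-ary randomized response to a value of her choice, and a shuffler reveals the histogram. The value may depend on her data, on earlier histograms, and on her own earlier messages. This process lies in $\Theta(0,\infty)$.
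\end{example}

\subsection{Formalizing Privacy for Exact Releases}

As \citet{yangzhao} found for noisy releases, status cannot be protected in general.

\begin{example}
Let $K=2$ and let the first statuses be uniform. At time $2$, everyone favours the parity of $Y_1$. The target's second status is uniform a priori, but after seeing $Y_1$ the attacker guesses it with probability $1-p$, whatever $N$ is.
\end{example}

We therefore adopt their participation secrets. Write $\Pa_S$ for the law of $Y_{1:T}$ when the participation set is $S$.

\begin{defn}
Exact release is \emph{$(\epsilon,\delta)$-private} for a class of processes if $\Pa_S$ and $\Pa_{S'}$ are $(\epsilon,\delta)$-indistinguishable for every process in the class and all $S,S'\subseteq[T]$.
\end{defn}

When $S$ is drawn independently of all other randomness, $\Pa_S$ is the conditional law given $S$, so this is Pufferfish privacy for participation. Even for these secrets, Assumption~\ref{ass:p} is not enough without a bound on contacts.

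\begin{example}
Let $K=2$, let the first statuses be uniform, and let $G_1$ be complete. At time $2$, everyone favours the parity of $\sum_{j\in L_1}X_{1,j}$. Then $Y_2$ reveals this parity with probability $1-o(1)$. It differs from the parity of $Y_1$ exactly when the target took part at time $1$ with status $1$.
\end{example}

\section{Composition of Exact Histograms}

\subsection{Privacy Analysis with Bounded Memory}

Our first result is an advanced composition theorem, in the sense of \citet{drv}, with no added noise. It also applies to $m=\infty$, because $\Theta(\Delta,\infty)=\Theta(\Delta,T)$.

\begin{theorem}\label{thm:network}
Let $n=\dfrac{Np(Kp)^{(\Delta+1)m}}{2(\Delta^2+1)}$ and $\delta\in(0,1)$. Exact release is $(\epsilon,\delta+2Te^{-n/8})$-private for $\Theta(\Delta,m)$, with
\[
\epsilon=\sqrt{\frac{20T\log(1/\delta)}{n}}+\frac{3T}{n}.
\]
\end{theorem}

\begin{proof}
\textbf{(Sketch)} By Assumption~\ref{ass:p}, we may suppose that each individual resets to a uniform status with probability $Kp$ at each step. Call a record inert if it comes from a reset, and everyone who saw it keeps resetting until it is forgotten. An inert record affects the future only through the release in which it is counted. After conditioning on all randomness except the inert statuses, the transcript is an adaptive composition of binomial mechanisms. Appendix~\ref{app:network} has the details.
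\end{proof}

\subsection{Privacy Analysis with Unbounded Memory}

With unbounded memory, an early record is inert only with probability exponentially small in $T$, and Theorem~\ref{thm:network} stops at order $\log N$. An individual can now offset her earlier randomness by biasing her later statuses. The next lemma limits how well she can do so.

\begin{lemma}\label{lem:variance}
Let $w_1,\dots,w_T\ge0$ be constants, and let $\xi_1,\dots,\xi_T$ be adapted to a filtration, with $|\xi_t|\le w_t$. Suppose that each of the events $\xi_t=w_t$ and $\xi_t=-w_t$ has probability at least $p$ given the past. Then
\[
\mathrm{Var}\Big(\sum_t\xi_t\Big)\ge\frac{p^3}{8eT^3}\,e^{-2\sqrt{I_2T}}\,\max_tw_t^2 .
\]
\end{lemma}

The square root reflects a trade-off. Reducing a sum by a factor $e^{-r}$ requires weights on about $r$ scales, which leaves about $T/r$ steps for each. The correction at one scale then fails with probability exponentially small in $T/r$, and the two errors balance when $r$ has order $\sqrt T$.

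\begin{theorem}\label{thm:memory}
There is a constant $C$ such that, for $\delta\in(0,1)$, exact release is $(\epsilon,\delta)$-private for $\Theta(0,\infty)$ whenever
\[
\epsilon:=C\,T^4\log(N^*/\delta)\,\frac{e^{\sqrt{I_2T}}}{\sqrt N}\le1 .
\]
The bound still holds if the two runs being compared also use different kernels for the target, and those kernels need not satisfy Assumption~\ref{ass:p}.
\end{theorem}

\begin{proof}
\textbf{(Sketch)} Substituting a fixed transcript into the kernels makes the individuals independent. Changing the target then shifts the whole vector of counts by some $v$. By Lemma~\ref{lem:variance}, the total contribution of a large block of individuals has almost no Fourier mass at frequencies that detect $v$. Its law therefore overlaps its own shift, and contains a fair coin multiplied by $v$. Many blocks give binomial noise in the direction $v$, with a failure probability small enough to sum over all transcripts. See Appendix~\ref{app:memory}.
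\end{proof}

\paragraph{Protecting Trajectories}
Suppose the target's kernels involve neither the releases nor the mixture parameter. Conditioning on her trajectory is then the same as replacing her kernels by point masses. In this case Theorem~\ref{thm:memory} protects her entire sequence of statuses, which is noiseless privacy in its usual sense. It also gives differential privacy for the protocols of Example~\ref{ex:shuffle}.

\section{Attacks}

The guarantees above are tight. The main attack uses independent individuals who ignore the releases. Each keeps a weighted running total of her own statuses and favours the status that moves it towards zero. The attacker applies the same weights to the published counts, which cancels almost all of the population's randomness.

\begin{theorem}\label{thm:attack}
Let $\rho=e^{\sqrt{I_KT}}/\sqrt{NT}$. Some process in $\Theta(0,\infty)$, with a fixed sample and no feedback from the releases, satisfies
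\[
\TV(\Pa_{[T]},\Pa_\emptyset)\ge\max\Big\{c\min(1,\rho),\ 1-(1-1/K)^{\lfloor\sqrt T\rfloor}-C\rho^{-2}\Big\}.
\]
In particular, every $(\epsilon,\delta)$ guarantee for $\Theta(0,\infty)$ has $\epsilon+\delta\ge c\min(1,\rho)$.
\end{theorem}

\begin{theorem}\label{thm:other}
(a) Some process in $\Theta(0,1)$ has $\TV(\Pa_{[T]},\Pa_\emptyset)\ge1-2K^2(N+1)/T$.
(b) If $T\ge C\log N$, some process in $\Theta(3,\infty)$ has $\TV(\Pa_{[T]},\Pa_\emptyset)=1-o(1)$ as $N\to\infty$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:attacks}.

\subsection{Results}

Let $N\to\infty$ with $N^*$ at most polynomial in $N$. Call $T=T(N)$ \emph{safe} for a class if exact release is $(o(1),o(1))$-private. Call it \emph{broken} if some processes in the class have $\TV(\Pa_{[T]},\Pa_\emptyset)\to1$.

\begin{corollary}\label{cor:main}
Fix $\Delta\ge0$, $1\le m<\infty$ and $\eta\in(0,1)$.
\begin{enumerate}
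\item For $\Theta(\Delta,m)$, $T$ is safe if $T/N\to0$ and broken if $T/N\to\infty$.
\item For $\Theta(0,\infty)$, $T$ is safe if $T\le(1-\eta)\dfrac{\log^2N}{4I_2}$ and broken if $T\ge(1+\eta)\dfrac{\log^2N}{4I_K}$.
\item For $\Theta(\Delta,\infty)$ with $\Delta\ge3$, $T$ is safe if $T\le\dfrac{(1-\eta)\log N}{(\Delta+1)\log(1/(Kp))}$ and broken if $T\ge C\log N$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:network}, $n$ has order $N$ in the first case and order at least $N^\eta$ in the third. Letting $\delta\to0$ slowly shows that $T$ is safe, and Theorem~\ref{thm:other} gives the converses. In the second case, Theorem~\ref{thm:memory} with $\delta=1/N$ gives $\epsilon\le N^{(\sqrt{1-\eta}-1)/2+o(1)}$. For the converse, apply Theorem~\ref{thm:attack} to the first $\lceil(1+\eta)\log^2N/(4I_K)\rceil$ releases, for which $\rho=N^{(\sqrt{1+\eta}-1)/2-o(1)}$.
\end{proof}

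\section{Limitations and Future Work}

Our results concern histogram queries under Assumption~\ref{ass:p}. That assumption excludes static records and models with forbidden transitions, such as SEIRS. The thresholds are worst-case statements over each class, and the attacking populations are artificial. The factors outside the exponential in Theorem~\ref{thm:memory} have not been optimized, so that theorem needs very large samples.

Some questions remain. For $K\ge3$ we locate the $\log^2N$ threshold only between two constants, and we have not found the constant in the $\log N$ threshold. The agent may disable edges of graphs fixed in advance, but our proof does not cover an agent that creates arbitrary new contacts in response to a release.

\subsection*{Impact Statement}

These results do not justify removing noise from deployed systems. They show that the number of safe releases can drop from order $N$ to order $\log N$ because of features of the population that a curator can rarely verify. The guarantee obtained from added noise does not depend on those features.

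\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
For real $z$ put $s=1-2z/(n+1)$, let $\bar s$ be $s$ clipped to $[-1/2,1/2]$, and set $\ell_n(z)=\log\frac{1+\bar s}{1-\bar s}$. An integer $z$ with $n/4<z\le n$ has $s\le1/2$, hence $s\le\bar s$, and
\[
\frac{b_n(z)}{b_n(z-1)}=\frac{n+1-z}{z}=\frac{1+s}{1-s}\le e^{\ell_n(z)}.
\]
For $z>n$ we have $b_n(z)=0$. The function $\ell_n$ is $(6/n)$-Lipschitz and odd about $(n+1)/2$. Thus $\E\ell_n(B+1/2)=0$ and $\E\ell_n(B)\le3/n$. The bounded differences bound, applied to the $n$ bits of $B$, gives $\E e^{\lambda\ell_n(B)}\le\exp(3\lambda/n+\lambda^2n(6/n)^2/8)$. The last claim is Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
\textbf{Inert records.}
For each $j$ and $t\le T+m$, take independent variables $R_{t,j}\sim\mathrm{Bernoulli}(Kp)$, $U_{t,j}$ uniform on $\X$, and $U'_{t,j}$ uniform on $[0,1]$. If $R_{t,j}=1$, set $X_{t,j}=U_{t,j}$. Otherwise use $U'_{t,j}$ to draw $X_{t,j}$ from $(P_{t,j}-p)/(1-Kp)$. This generates the process for every $S$.

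Call $(t,j)$ \emph{inert} if $j\ne i$, $R_{t,j}=1$, and $R_{s,l}=1$ for all $l\in\Gamma_t(j)$ and $t<s\le t+m$. Let $\omega$ consist of all the $R$ and $U'$ variables, together with the $U_{t,j}$ for which $(t,j)$ is not inert. Its law does not depend on $S$. Given $\omega$, the inert statuses are independent and uniform.

If $R_{s,l}=0$, then no record read by $P_{s,l}$ is inert, because $j\in\Gamma_t(l)$ implies $l\in\Gamma_t(j)$. By induction on $t$, every non-inert status at time $t$ is a function of $(\omega,Y_{<t})$, and the function does not depend on $S$. This includes the target's status, which we denote by $x_t$. Let $J_t$ be the set of $j\in L_t$ with $(t,j)$ inert. Then
\begin{equation}\label{eq:split}
Y_t=f_t(\omega,Y_{<t})+\Ind(t\in S)\,\be_{x_t}+\sum_{j\in J_t}\be_{U_{t,j}},
\end{equation}
where $f_t$ does not depend on $S$. Given $(\omega,Y_{<t})$, the variables $U_{t,j}$ in this sum are independent and uniform.

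\textbf{One step.}
Fix $S$ and $S'$. Call $t$ \emph{active} if it lies in exactly one of them and $x_t\ne0$. At other times, the two conditional laws of $Y_t$ given $(\omega,Y_{<t})$ coincide. At an active time, the coordinates of $Y_t$ other than $x_t$ have the same conditional law in both runs, and they determine
\[
n_t=\#\{j\in J_t:U_{t,j}\in\{0,x_t\}\}.
\]
In the run with $S$, let $B_t$ count the $j\in J_t$ with $U_{t,j}=x_t$ if $t\notin S$, and those with $U_{t,j}=0$ if $t\in S$. Given $\omega$, $Y_{<t}$ and the other coordinates, $B_t\sim\mathrm{Bin}(n_t,1/2)$. By (\ref{eq:split}), the run with $S'$ produces the same $Y_t$ exactly when its corresponding count is $B_t-1$. So the likelihood ratio at this step is $b_{n_t}(B_t)/b_{n_t}(B_t-1)$.

\textbf{There are enough inert records.}
In this step we condition only on $Y_{<t}$. This fixes $L_t$ and is independent of the $R$ and $U$ variables from time $t$ onwards. A ball of radius two in $G_t$ has at most $\Delta^2+1$ vertices. We can therefore greedily choose at least $N/(\Delta^2+1)$ members of $L_t$ with pairwise disjoint sets $\Gamma_t(j)$. For these members, the events ``$(t,j)$ is inert and $U_{t,j}=0$'' are independent, and each has probability at least $p(Kp)^{(\Delta+1)m}$. The number that occur has mean at least $2n$, and is at most $n_t$ if $t$ is active. By the Chernoff bound, $\Pa(t\text{ is active and }n_t<n)\le e^{-n/4}$.

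\textbf{Composition.}
Let $\Lambda$ be the sum of $\ell_{n_t}(B_t)$ over the active times with $n_t\ge n$. Applying Lemma~\ref{lem:binomial} successively gives $\E e^{\lambda\Lambda}\le e^{T(3\lambda+5\lambda^2)/n}$ in the run with $S$. Optimizing over $\lambda$ in Markov's inequality gives $\Pa(\Lambda>\epsilon)\le\delta$.

Call $(\omega,Y_{1:T})$ good if $\Lambda\le\epsilon$ and every active time has $n_t\ge n$ and $B_t>n_t/4$. In the run with $S$, this fails with probability at most $\delta+Te^{-n/4}+Te^{-n/8}$. For good $(\omega,y)$, multiplying the one-step ratios gives $\Pa_S(y\mid\omega)\le e^\epsilon\Pa_{S'}(y\mid\omega)$. Summing over $y\in\Omega$ and averaging over $\omega$ completes the proof.
\end{proof}

\section{Proofs for Unbounded Memory}\label{app:memory}

\subsection{Proof of Lemma~\ref{lem:variance}}

By scaling, assume $\max_tw_t=1$. Let $\mu=\E\sum_t\xi_t$. Let $\zeta_t$ be independent signs with $\Pa(\zeta_t=1)=p$, and define
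\[
H_\tau=\sum_{t\ge\tau}w_t\zeta_t,\qquad H_{T+1}=0,\qquad \Phi(\lambda)=\sum_t\max\{-\psi_2(\lambda w_t),0\}.
\]

\textbf{Comparison with independent signs.}
Fix $\tau$ and condition on the past before time $\tau$. Each later $\xi_t$ is at least $-w_t$, and equals $w_t$ with conditional probability at least $p$. Coupling one step at a time shows that $\sum_{t\ge\tau}\xi_t$ stochastically dominates $H_\tau$. The same holds for $-\sum_{t\ge\tau}\xi_t$. Use the first fact if $\sum_{t<\tau}\xi_t\ge\mu$, and the second otherwise. This gives $\Pa(|\sum_t\xi_t-\mu|\ge s)\ge\Pa(H_\tau\ge s)$ for $s>0$. Averaging over $\tau$,
\begin{equation}\label{eq:compare}
\Pa\Big(\Big|\sum_t\xi_t-\mu\Big|\ge s\Big)\ge\frac1T\,\Pa\Big(\max_\tau H_\tau\ge s\Big).
\end{equation}

\textbf{Change of measure.}
Let $\lambda\ge\lambda_0:=2T/p$. Under $\Q$, let the signs be independent with $\Q(\zeta_t=z)=\Pa(\zeta_t=z)e^{\lambda w_tz-\psi_2(\lambda w_t)}$. Then $\Q(\zeta_t=-1)\le e^{-2\lambda w_t}/p$. Since $we^{-2\lambda w}\le1/(2e\lambda)$,
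\[
\E_\Q\sum_tw_t\Ind(\zeta_t=-1)\le\frac{T}{2e\lambda p}\le\frac1{4e}.
\]
By Markov's inequality, this sum is at most $1/4$ with $\Q$-probability at least $1/2$. In that case $H_1\ge1-2\cdot\frac14\ge1/\lambda$.

Let $E_\tau$ be the event that $\tau$ is the largest index with $H_\tau\ge1/\lambda$. It depends only on $\zeta_\tau,\dots,\zeta_T$. On $E_\tau$ we have $H_{\tau+1}<1/\lambda$ and $\zeta_\tau=1$, so the likelihood ratio of these signs satisfies
\[
\frac{d\Pa}{d\Q}=\frac{p}{\Q(\zeta_\tau=1)}\exp\Big(-\lambda H_{\tau+1}+\sum_{t>\tau}\psi_2(\lambda w_t)\Big)\ge p\,e^{-1-\Phi(\lambda)}.
\]
The events $E_\tau$ are disjoint, and their union has $\Q$-probability at least $1/2$. Hence
\begin{equation}\label{eq:tilt}
\Pa\Big(\max_\tau H_\tau\ge1/\lambda\Big)\ge\frac{p}{2e}\,e^{-\Phi(\lambda)}.
\end{equation}

\textbf{Choice of scale.}
Put $r=\sqrt{I_2T}$. Each nonzero weight contributes exactly $I_2$ to $\int_0^\infty\Phi(\lambda)\,d\lambda/\lambda$. Therefore
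\[
\int_0^r\big(\Phi(\lambda_0e^u)+2u\big)\,du\le I_2T+r^2=2r^2,
\]
and some $u\in[0,r]$ has $\Phi(\lambda_0e^u)+2u\le2r$. For $\lambda=\lambda_0e^u$, inequalities (\ref{eq:compare}) and (\ref{eq:tilt}) show that the variance is at least
\[
\frac1{\lambda^2}\cdot\frac{p}{2eT}\,e^{-\Phi(\lambda)}\ge\frac{p^3}{8eT^3}\,e^{-2r}.
\]
This proves the lemma. \qed

\subsection{Additional Lemmas}

Write $\|\alpha\|$ for the distance from $\alpha\in\R$ to $2\pi\Z$. The first lemma is a version of Bernstein's inequality for band-limited functions.

\begin{lemma}\label{lem:overlap}
Let $W$ be a random vector in $\Z^d$ taking at most $M$ values, and let $v\in\Z^d$. Suppose $|\E e^{\im\langle\theta,W\rangle}|\le1/(8M)$ whenever $\|\langle\theta,v\rangle\|\ge1/12$. Then $\TV(W,W+v)\le1/2$.
\end{lemma}

\begin{proof}
Put $b=1/12$. On $[-\pi,\pi]$, let $\chi$ equal $1$ on $[-b,b]$, vanish outside $[-2b,2b]$, and be linear in between. Extend it periodically and expand
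\[
a(\alpha):=(e^{\im\alpha}-1)\chi(\alpha)=\sum_{k\in\Z}a_ke^{\im k\alpha}.
\]
On $[-2b,2b]$ we have $|a|\le2b$, and $|a'|\le3$ almost everywhere. By Cauchy--Schwarz and Parseval,
\[
\Big(\sum_k|a_k|\Big)^2\le\sum_k\frac1{1+b^2k^2}\cdot\sum_k(1+b^2k^2)|a_k|^2\le\Big(1+\frac\pi b\Big)\frac{4b}{2\pi}\,13b^2\le36b^2=\frac14.
\]
Let $f$ be the mass function of $W$. Put $D(x)=f(x-v)-f(x)$ and $F(x)=\sum_ka_kf(x-kv)$, so that $\sum_x|F(x)|\le1/2$. With $\alpha=\langle\theta,v\rangle$, the Fourier transform of $D-F$ is
\[
(e^{\im\alpha}-1)(1-\chi(\alpha))\,\E e^{\im\langle\theta,W\rangle},
\]
which has modulus at most $1/(4M)$ everywhere. By Fourier inversion, $|D(x)-F(x)|\le1/(4M)$ for all $x$. As $D$ is supported on at most $2M$ points, $\sum_x|D(x)|\le1/2+1/2$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $A\ge1$ and $k\ge32A$. Let $W$ be a sum of independent random vectors in $\Z^d$, of which $W_1,\dots,W_k$ satisfy $\TV(W_l,W_l+v)\le1/2$. Then for every $x$,
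\[
\Pa(W=x)\le e^{12\sqrt{A/k}}\,\Pa(W+v=x)+3e^{-A}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the mass function of $W_l$, and let $g(x)=\min\{f(x),f(x+v)\}$. Then $g$ has mass at least $1/2$, and $f(x)\ge(g(x)+g(x-v))/2$. So $W_l$ can be generated as a mixture in which, with probability $1/2$, it equals a draw from the normalization of $g$ plus an independent fair bit times $v$.

Doing this independently for each $l$ gives $W=W'+Bv$. Here $\nu\sim\mathrm{Bin}(k,1/2)$ is the number of fair bits used, and $B\sim\mathrm{Bin}(\nu,1/2)$ given $(\nu,W')$. By Hoeffding's inequality and Lemma~\ref{lem:binomial}, outside an event of probability at most $e^{-k/8}+e^{-k/32}+e^{-A}\le3e^{-A}$ we have $\nu\ge k/4$, $B>\nu/4$ and
\[
\ell_\nu(B)\le\frac3\nu+\sqrt{\frac{20A}{\nu}}\le12\sqrt{A/k}.
\]
When these hold, $b_\nu(B)\le e^{12\sqrt{A/k}}\,b_\nu(B-1)$. Sum this inequality over the values of $B$ with $W'+Bv=x$, and average over $(\nu,W')$.
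\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}

Let $d=(K-1)T$, $M=(N^*+1)^{KT}$ and $A=\log(3M/\delta)$. There are at most $M$ transcripts, and $1\le A\le C_1T\log(N^*/\delta)$ for a constant $C_1$.

\textbf{Fixing the transcript.}
For a transcript $y$, let $\Pa^y$ be the law of the statuses when $y_{<t}$ is substituted for $Y_{<t}$ in every kernel and sample. Under $\Pa^y$ the samples are fixed and the individuals are independent, since $\Delta=0$. Each $j\ne i$ is a Santha--Vazirani source. Define vectors in $\Z^d$ by
\[
V_j=\big(\Ind(j\in L_t)\be_{X_{t,j}}\big)_{t\le T}\quad(j\ne i),\qquad V_i=\big(\Ind(t\in S)\be_{X_{t,i}}\big)_{t\le T},\qquad W=\sum_{j\ne i}V_j .
\]
Then
\begin{equation}\label{eq:freeze}
\Pa_S(y)=\Pa^y(W+V_i=y),
\end{equation}
because both sides sum the same product of transition probabilities over the status arrays that produce $y$. The vector $V_i$ is independent of $W$ and takes values in $\mathcal U=\{(\be_{x_1},\dots,\be_{x_T}):x_t\in\X\}$. The law of $W$ involves neither $S$ nor the target's kernels. Fix $u,u'\in\mathcal U$ and put $v=u'-u$.

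\textbf{One individual.}
Let $\kappa=c_1T^{-5}e^{-2\sqrt{I_2T}}$ for a small constant $c_1\le1$. We claim that if $\|\langle\theta,v\rangle\|\ge1/12$, then there is a time $t_0$ with
\begin{equation}\label{eq:char}
\big|\E^ye^{\im\langle\theta,V_j\rangle}\big|\le e^{-\kappa}\qquad\text{for all }j\in L_{t_0}.
\end{equation}
Write $\theta_t(x)$ for the coordinates of $\theta$, and set $\theta_t(0)=0$. Let $2w_t$ be the length of a shortest closed arc of $\R/2\pi\Z$ containing the $K$ points $\theta_t(x)$, so that $2w_t\le2\pi(1-1/K)$. We can write $\theta_t(x)\equiv\phi_t+g_t(x)\pmod{2\pi}$, where $g_t$ takes values in $[-w_t,w_t]$ and attains both endpoints.

Since $\|\langle\theta,v\rangle\|\le2\sum_tw_t$, some $w_t$ is at least $1/(24T)$. Let $t_0$ be the last time with $w_{t_0}\ge1/(24KT)$. Take $j\in L_{t_0}$ and condition on her statuses before $t_0$. Modulo $2\pi$ and up to an additive constant, $\langle\theta,V_j\rangle$ then equals
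\[
Z=\sum_{t\ge t_0}\Ind(j\in L_t)\,g_t(X_{t,j}).
\]
This variable lies in an interval of length at most $2\pi(1-1/K)+1/(12K)\le2\pi-\pi/K$. For $|z|\le2\pi-\pi/K$ we have $\cos z\le1-c_Kz^2$ with $c_K>0$. If $Z'$ is a conditionally independent copy of $Z$, then, conditionally,
\[
|\E e^{\im Z}|^2=\E\cos(Z-Z')\le1-2c_K\mathrm{Var}(Z).
\]
Apply Lemma~\ref{lem:variance} with weights $w_t\Ind(t\ge t_0,\,j\in L_t)$. It gives $c_K\mathrm{Var}(Z)\ge\kappa$ when $c_1$ is small enough, so $|\E e^{\im Z}|\le e^{-\kappa}$. Averaging over the earlier statuses proves (\ref{eq:char}).

\textbf{Blocks.}
Let $n_0=\lceil(A+1)/\kappa\rceil\le3A/\kappa$ and $k=\lfloor N/(Tn_0)\rfloor$. Form $k$ disjoint blocks by giving each block $n_0$ unused members of each $L_t$. This is possible because at most $kTn_0\le N$ individuals are used in total.

The sum of the $V_j$ over a block takes at most $M$ values. By (\ref{eq:char}), its characteristic function has modulus at most $e^{-A-1}\le1/(8M)$ whenever $\|\langle\theta,v\rangle\|\ge1/12$. So Lemma~\ref{lem:overlap} applies to every block.

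If the constant $C$ in the theorem is large enough, then
\[
\frac{N}{Tn_0}\ge\frac{N\kappa}{3TA}\ge\frac{288A}{\epsilon^2}.
\]
As $\epsilon\le1$, it follows that $k\ge144A/\epsilon^2\ge32A$. Lemma~\ref{lem:blocks} at $x=y-u$ now yields
\[
\Pa^y(W+u=y)\le e^\epsilon\,\Pa^y(W+u'=y)+\delta/M .
\]
Average over $u$ and $u'$ drawn from the laws of $V_i$ under $\Pa^y$ in the two runs. By (\ref{eq:freeze}), $\Pa_S(y)\le e^\epsilon\Pa_{S'}(y)+\delta/M$. Summing over the at most $M$ transcripts in $\Omega$ proves the theorem. The two laws of $V_i$ on $\mathcal U$ were arbitrary, which gives its last sentence. \qed

\section{Proofs of the Attacks}\label{app:attacks}

In all three constructions, $L_t=L$ is a fixed set of $N$ individuals. Everyone outside $L$, including the target, has no contacts and has independent uniform statuses.

\subsection{Proof of Theorem~\ref{thm:attack}}

Write $I=I_K$, $\psi=\psi_K$ and $u_*=\log(q/p)$. Let $g(0)=-1$, $g(1)=1$, and $g(x)=0$ otherwise. Set $w_t=e^{\sqrt{I(T-t)}}$. Each $j\in L$ keeps the total
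\[
D_{t,j}=\sum_{s\le t}w_s\,g(X_{s,j}).
\]
At time $t$ she favours $0$ if $D_{t-1,j}\ge0$, and favours $1$ otherwise. This process lies in $\Theta(0,\infty)$.

\textbf{The final total is small.}
Drop the index $j$. Let $\zeta_t=g(X_t)$ if $D_{t-1}\ge0$, and $\zeta_t=-g(X_t)$ otherwise. The $\zeta_t$ are independent, with $\E e^{u\zeta_t}=e^{\psi(u)}$. We have $|D_1|\le w_1$ and $|D_t|\le\max\{|D_{t-1}|+w_t\zeta_t,\,w_t\}$. By induction,
\[
|D_T|\le\max_{1\le\tau\le T}\Big(w_\tau+\sum_{t>\tau}w_t\zeta_t\Big).
\]
Apply $\max(x,0)^2\le\lambda^{-2}e^{\lambda x}$ to the $\tau$th term with $\lambda=u_*/w_\tau$. This gives
\begin{equation}\label{eq:debt}
\E D_T^2\le\frac{e^{u_*}}{u_*^2}\sum_{\tau=1}^Tw_\tau^2\exp\Big(\sum_{t>\tau}\psi(u_*w_t/w_\tau)\Big).
\end{equation}

Let $F(s)=-\psi(u_*e^{-s})$ for $s\ge0$. This function is unimodal, satisfies $0\le F(s)\le u_*e^{-s}$, and has integral $I$. In particular, its total variation is at most $2u_*$, and $\int_0^\infty sF(s)\,ds\le u_*$.

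Fix $\tau$, and put $r=\log w_\tau$ and $s(t)=r-\sqrt{I(T-t)}$. Then $w_t/w_\tau=e^{-s(t)}$, the map $s$ increases from $0$ to $r$ on $[\tau,T]$, and $dt=2(r-s)\,ds/I$. Comparing the sum with an integral,
\begin{align*}
-\sum_{t>\tau}\psi(u_*w_t/w_\tau)=\sum_{t>\tau}F(s(t))
&\ge\frac2I\int_0^r(r-s)F(s)\,ds-2u_*\\
&\ge\frac2I\int_0^\infty(r-s)F(s)\,ds-2u_*\ \ge\ 2r-\frac{2u_*}{I}-2u_* .
\end{align*}
Since $w_\tau^2=e^{2r}$, every term of (\ref{eq:debt}) is bounded by a constant. Thus $\E D_T^2\le CT$.

\textbf{The test.}
The attacker computes
\[
Z=\sum_tw_t\Big(\sum_{x\ge1}(g(x)+1)Y_t(x)-N\Big).
\]
If $S=\emptyset$, then $Z=Z_0:=\sum_{j\in L}D_{T,j}$, which has variance $\sigma^2\le CNT$. If $S=[T]$, then $Z=Z_0+Z_1$, where $Z_1=\sum_tw_t(g(X_{t,i})+1)\ge0$ is independent of $Z_0$.

For $t\le\sqrt T$ we have $w_t\ge h:=e^{\sqrt{IT}-\sqrt I}$. Hence $\Pa(Z_1\ge h)\ge1-(1-1/K)^{\lfloor\sqrt T\rfloor}\ge1/K$. For every $z$,
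\[
\Pa_{[T]}(Z>z)-\Pa_\emptyset(Z>z)\ge\Pa(Z_1\ge h)\,\Pa(z-h<Z_0\le z).
\]
By Chebyshev's inequality, $Z_0$ lies within $2\sigma$ of its mean with probability at least $3/4$. So some $z$ makes the last factor at least $\frac34(1+4\sigma/h)^{-1}$. Alternatively, $z=\E Z_0+h/2$ makes it at least $1-4\sigma^2/h^2$. Since $\sigma/h\le C/\rho$, both bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:other}}

\textbf{Part (a).}
Let all statuses be independent and uniform. The means of $\sum_tY_t(1)$ under $S=[T]$ and $S=\emptyset$ differ by $T/K$, and both variances are at most $(N+1)T/4$. By Chebyshev's inequality, the midpoint test errs with probability at most $K^2(N+1)/T$ in each case.

\textbf{Part (b).}
We use the following coding theorem; see also \citet{alon}. In one round of a protocol, each node sends one bit to each of its neighbours.

\begin{theorem}[\citealp{rs}]\label{thm:rs}
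For every degree bound and every $\gamma<1/2$, there are constants $c_0,C_0>0$ with the following property. Any $R$-round protocol on an $N$-node network with that degree bound can be simulated in $C_0R$ rounds when each transmitted bit is flipped independently with probability $\gamma$. The simulation fails with probability at most $Ne^{-c_0R}$.
\end{theorem}

Arrange $L$ as a binary tree of depth at most $\log_2N$, and let $r=\lceil\log N\rceil$. During the first $r$ steps, all statuses are independent and uniform. For $t\le r$, let $\pi_t$ be the parity of the number of members of $L$ with status $1$ at time $t$.

Over noiseless links, every node can learn $\pi_1,\dots,\pi_r$ in $O(\log N)$ rounds, by pipelining partial parities up the tree and the totals back down. Pad this protocol to $R=O(\log N)$ rounds with $Ne^{-c_0R}\le1/N$, where $c_0$ is the constant for degree $3$ and $\gamma=(1-q+p)/2<1/2$.

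The individuals now run the simulation of Theorem~\ref{thm:rs} through their statuses. Each round takes three steps, one for each neighbour. To send a bit $b$, individual $j$ favours $b\oplus\beta$, where $\beta$ is a fresh uniform bit included in the mixture parameter. The intended neighbour reads $\Ind(X_{t,j}=1)\oplus\beta$. The favoured status is uniform on $\{0,1\}$, so the bit is flipped with probability $\gamma$, independently of $b$ and of all other flips. Each individual uses only statuses that she has seen, so the process lies in $\Theta(3,\infty)$.

In the next $r$ steps, each member of $L$ favours her computed values of $\pi_1,\dots,\pi_r$ in turn. Any later statuses are uniform. If the simulation succeeded, the number of members with status $1$ has mean $qN$ or $pN$, according to whether the displayed parity is $1$ or $0$. By Hoeffding's inequality, the attacker recovers all $r$ parities with probability $1-o(1)$.

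If $S=\emptyset$, then $Y_t(1)\equiv\pi_t\pmod2$ for every $t\le r$. If $S=[T]$, this fails whenever $X_{t,i}=1$, which happens for some $t\le r$ with probability $1-(1-1/K)^r\to1$. The attack uses $2r+3\lceil C_0R\rceil=O(\log N)$ releases. \qed

\end{document}
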